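# Long-range random walks, unsigned border strips, and universal control of a domain wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-range random walks of hard-core bosons act on the domain-wall sector of an infinite chain by adding and removing border strips of Young diagrams, without the Murnaghan–Nakayama sign. We ask which identities of the signed, fermionic walk survive. Fix hopping parameters that satisfy Szegő's conditions, with non-zero hopping at distance one and at some larger distance, and interrupt the evolution by kicks of a linear potential. We prove that the resulting unitaries are strongly dense in the group of all unitaries commuting with transposition of diagrams. Particle-hole duality therefore generates all polynomial identities common to the correlation functions of these kicked walks. For hard-core anyons, the same assumptions give the full unitary group. We also show that the unsigned operators which add border strips generate a free algebra, and that transposition accounts for all linear relations between non-skew shapes in the unsigned counts of border strip tableaux.

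## 1 Introduction

### 1.1 Background

A configuration of hard-core particles that is full far to the left and empty far to the right is encoded by a Young diagram. A hop by $n$ sites adds or removes a border strip of $n$ cells. Vleeshouwers and Gritsev [1], building on [2, 3], used this correspondence to study long-range random walks (LRRW) through unitary matrix integrals. Three of their observations are our starting point. First, transposition of diagrams gives a *quasi-local particle-hole duality* between correlation functions. Second, for fermions the outcome of a sequence of hops in one direction does not depend on the order of the step sizes. Third, the hamiltonian of hard-core bosons adds and removes border strips without the sign that fermions acquire [1, section 3.2.1].

This sign has consequences. With hopping parameters $a_n$, the matrix integral of [1, 3] assigns to the diagrams $(2)$ and $(1,1)$ the normalized amplitudes $\frac12\tau^2a_1^2\pm\tau a_2$. The unsigned hamiltonian commutes with transposition, so for bosons these two amplitudes are equal. Beyond nearest-neighbour hopping, the Schur polynomial formulas thus describe the fermionic walk (the inequivalence of the two models is also stressed in [4]). One is led to ask whether the bosonic walk obeys any identities besides the duality, such as a replacement for the Jacobi–Trudi formula or for the irrelevance of the order of steps.

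On the combinatorial side, border strips of one fixed size are well understood [5], and Lam [6] found all relations between the operators that add such a strip at a given position. Strips of mixed sizes are treated in [7], with signs. We need mixed sizes without signs.

On the physical side, the question is one of controllability. The XY interaction is universal for encoded quantum computation once it extends beyond a path or a cycle [8, 9], provided individual bonds can be switched. For global controls, Hu et al. [10] showed that uniform $X$, $Z$ and $ZZ$ terms on a finite open chain become universal once reflection symmetry is broken. Their proof works inwards from the ends of the chain, with controls that change the particle number. On rings there are obstructions to translation-invariant universality [11]. Our chain is infinite, its particle number is conserved, its hopping parameters are fixed, and the only control is a linear potential. We know of no earlier universality theorem in this setting. The principle that one non-Gaussian generator can make a bosonic system universal is due to Lloyd and Braunstein [12]. They assume all Gaussian operations, whereas here only one of infinitely many modes can be displaced directly.

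### 1.2 Structure of the paper and main results

We identify a partition $\lambda$ with the configuration that has particles at the sites $\lambda_i-i$, $i\geq1$. Let $\mathcal H$ be the Hilbert space with orthonormal basis $|\lambda\rangle$, and let $V$ be the space of finite linear combinations. We write $V_d$ and $V_{\le d}$ for the spans of the diagrams with $|\lambda|=d$ and $|\lambda|\le d$. Fix $q$ with $|q|=1$, and define for $n\geq1$

$$E_n|\mu\rangle=\sum_\lambda q^{\mathrm{ht}(\lambda/\mu)}|\lambda\rangle,\qquad E_{-n}=E_n^\dagger, \tag{1}$$

where $\lambda/\mu$ runs over border strips of size $n$. The height $\mathrm{ht}$ is the number of particles that are jumped over. Thus $q=1$ describes hard-core bosons, $q=-1$ fermions, and other values hard-core anyons. For $q=-1$ we write $J_n$ instead of $E_n$. Note that $E_{\pm1}=J_{\pm1}$ for every $q$. Transposition is the operator $\omega|\lambda\rangle=|\lambda^t\rangle$, with eigenspaces $\mathcal H_\pm$. It commutes with every $E_n$ when $q=1$.

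Section 2 treats hops in one direction. In section 2.1 we show that for $q\neq-1$ **the operators $E_1,E_2,\dots$ generate a free associative algebra**. In section 2.2 we show that for $q=1$ the vectors of $V$ annihilated by all $E_{-n}$ are spanned by $|\emptyset\rangle$ and $|(2)\rangle-|(1,1)\rangle$. This determines all linear relations between shapes in the unsigned analogue of the character table of the symmetric group.

Section 3 treats hops in both directions. Let $q\neq-1$ and $r\geq2$. We prove that the Lie algebra generated by $E_{\pm1}$ and $E_{\pm r}$ can reproduce, on any $V_{\le d}$, any operator on $V$ that commutes with $\omega$. For $q\neq\pm1$ it can reproduce any operator on $V$.

Section 4 applies this to the LRRW hamiltonian under Szegő's conditions,

$$H=-\sum_{n\geq1}\left(a_nE_n+\bar a_nE_{-n}\right),\qquad \sum_n|a_n|<\infty,\qquad\sum_n n|a_n|^2<\infty. \tag{2}$$

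Let $L$ act on $V_d$ as multiplication by $d$. This is the total displacement of the particles, so $e^{-i\theta L}$ is a kick by a linear potential. A *kicked walk* is a finite product of operators $e^{-itH}$ with $t\geq0$ and $e^{-i\theta L}$ with $\theta\in\mathbb R$. Let $\mathcal G$ be the closure of the kicked walks in the unitary group $U(\mathcal H)$, in the strong operator topology. Our main result is the following.

**Theorem.** *Let $H$ satisfy (2), with $a_1\neq0$ and $a_r\neq0$ for at least one $r\geq2$. Then*

$$\mathcal G=\begin{cases}U(\mathcal H_+)\times U(\mathcal H_-), & q=1,\\ U(\mathcal H), & q\neq\pm1.\end{cases} \tag{3}$$

*For $q=1$, every polynomial in the correlation functions $F_{\lambda;\mu}=\langle\lambda|W|\mu\rangle$ that vanishes for all kicked walks $W$ lies in the ideal generated by the differences $F_{\lambda;\mu}-F_{\lambda^t;\mu^t}$.*

By contrast, if $q=-1$ or if only $a_1$ is non-zero, then $F_{\lambda;\emptyset}/F_{\emptyset;\emptyset}$ is a specialization of $s_\lambda$ for every kicked walk, and all Jacobi–Trudi identities hold. Appendices A and B collect the standard facts on vertex operators and unbounded operators that we use.

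## 2 Unsigned border strip tableaux

For $q=1$, the number $\langle\lambda|E_{\alpha_k}\cdots E_{\alpha_1}|\mu\rangle$ counts the border strip tableaux of shape $\lambda/\mu$ and type $\alpha$. It depends on the order of the entries of $\alpha$. For example, the shape $(2,1)$ has two tableaux of type $(2,1)$ and none of type $(1,2)$.

### 2.1 Dependence on the order of the steps

Let $q\neq-1$, and consider polynomials in non-commuting letters $\mathsf e_n$ of degree $n$. A skew shape $\vartheta=\lambda/\mu$ defines a linear functional

$$\ell_\vartheta(X)=\langle\lambda|X(E_1,E_2,\dots)|\mu\rangle,$$

which depends only on the shape. Suppose $\vartheta$ consists of two shapes with no row or column in common. Then every strip lies in one of the two, so $\ell_\vartheta$ is the shuffle product of their functionals. We use Ree's theorem [13, Theorem 3.1]: a polynomial without constant term is a Lie polynomial if and only if it is orthogonal to all shuffles of two non-empty words. In particular, $\ell_\vartheta$ vanishes on Lie polynomials when $\vartheta$ is disconnected.

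Suppose the $E_n$ satisfy a relation, and let $X\neq0$ be a homogeneous relation of minimal degree $d$. In each degree below $d$, the $\ell_\vartheta$ then span all linear functionals. Since $X$ is annihilated by all disconnected shapes, it is a Lie polynomial.

We now evaluate Lie polynomials on a single border strip. Number its $d$ cells from lower left to upper right. Put $\epsilon_i=1$ if cell $i+1$ lies above cell $i$, and $\epsilon_i=0$ otherwise. Every $\epsilon\in\{0,1\}^{d-1}$ occurs. We claim that $\ell_\epsilon$ agrees on Lie polynomials with the functional

$$\varphi_\epsilon(\mathsf e_{\alpha_k}\cdots\mathsf e_{\alpha_1})=\prod_{i\in I(\alpha)}(-1)^{\epsilon_i}\prod_{i\notin I(\alpha)}q^{\epsilon_i}, \tag{4}$$

where $I(\alpha)\subset\{1,\dots,d-1\}$ is the set of partial sums of $\alpha$.

This is clear for one letter. Let $A$ and $B$ be Lie polynomials of degrees $a$ and $b$ for which it holds. In $\ell_\epsilon(AB)$, the cells added by $B$ and those added by $A$ must each be connected, so the strip is cut once. Its initial part can be added first exactly when $\epsilon_i=0$ at the cut, and its final part exactly when $\epsilon_i=1$. Hence

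$$\ell_\epsilon(AB)=(1-\epsilon_b)\,\ell_{\epsilon_{<b}}(B)\,\ell_{\epsilon_{>b}}(A)+\epsilon_a\,\ell_{\epsilon_{<a}}(A)\,\ell_{\epsilon_{>a}}(B).$$

Subtracting the same expression for $BA$ gives

$$\ell_\epsilon([A,B])=(-1)^{\epsilon_b}\varphi_{\epsilon_{<b}}(B)\varphi_{\epsilon_{>b}}(A)-(-1)^{\epsilon_a}\varphi_{\epsilon_{<a}}(A)\varphi_{\epsilon_{>a}}(B)=\varphi_\epsilon([A,B]),$$

which proves the claim. Similar end-to-end products of hops appear in Shiraishi's method for excluding local conserved quantities [14].

The matrix (4), indexed by $\epsilon$ and $I(\alpha)$, is a tensor power of $\begin{pmatrix}1&1\\ q&-1\end{pmatrix}$. It is invertible for $q\neq-1$, so $X=0$, a contradiction. We conclude that

$$\boxed{\ \text{for } q\neq-1,\text{ the products } E_{\alpha_k}\cdots E_{\alpha_1}\ \ (k\geq0,\ \alpha_i\geq1)\ \text{ are linearly independent.}\ } \tag{5}$$

### 2.2 Dependence on the shape

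Let $q=1$. Write $D_n=E_{-n}$ and $[\nu]=|\nu\rangle-|\nu^t\rangle$. In degrees at most two, the common kernel of the $D_n$ is spanned by $|\emptyset\rangle$ and $[2]$. We show by induction that it is zero in every degree $d\geq3$.

Suppose $f=\sum_\lambda f(\lambda)|\lambda\rangle\in V_d$ is a non-zero element of the kernel. We may assume $\omega f=\pm f$. Split off the first row by setting

$$g_j=\sum_{|\nu|=j,\ \nu_1\le d-j}f\big((d-j,\nu)\big)\,|\nu\rangle,\qquad 0\le j<d.$$

Consider the coefficient of a diagram $(d-j,\kappa)$ in $D_nf$. Strips that avoid the first row contribute the coefficient of $\kappa$ in $D_ng_j$. All other strips involve only $g_i$ with $i<j$. The first non-zero $g_j$ therefore lies in the common kernel, and by induction its index is $0$ or $2$.

A strip that meets both of the first two rows has at least $d-j+2-\kappa_1\geq n+d+2-2j$ cells. No such strip of size $n$ exists if $2j\le d+1$, so

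$$D_ng_j=-g_{j-n}\qquad\text{for }1\le n\le j\le(d+1)/2. \tag{6}$$

Since $D_1^2=D_2$ on $V_2$, we get $g_0=D_1^2g_2=D_2g_2=-g_0$. Thus $g_0=g_1=0$, and we may normalize $g_2=[2]$. For $j=3,4$, equation (6) is solved by

$$g_3=-[3]\quad(d\geq5),\qquad g_4=[3,1]\quad(d\geq7).$$

These solutions are unique by the induction hypothesis. There are now three cases.

1. Let $d\in\{3,4,5,7,8\}$. The coefficients $f((d-j,1^j))$ for $j=0,\dots,4$ are $0,0,-1,1,0$, as far as $2j\le d+1$. Transposition requires the coefficients with indices $j$ and $d-1-j$ to have equal modulus. This fails for the pairs $(0,2)$, $(1,2)$, $(1,3)$, $(2,4)$ and $(3,4)$, respectively.

2. Let $d=6$. The same coefficients force $\omega f=-f$, and then $f=[4,2]-[4,1,1]-[3,3]$. But $D_4f=-2[2]\neq0$.

3. Let $d\geq9$. The component $\alpha[5]+\beta[4,1]+\gamma[3,2]$ of $g_5$ in $\mathcal H_-$ satisfies (6). The cases $n=1,2,3$ read
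$$\alpha+\beta=0,\qquad\beta+\gamma=-1,\qquad\alpha+\gamma=1,\qquad\alpha-\beta-\gamma=-1.$$
The first three equations give $(\alpha,\beta,\gamma)=(1,-1,0)$, which violates the fourth.

This completes the induction, and we have

$$\boxed{\ V\cap\bigcap_{n\geq1}\ker E_{-n}=\mathrm{span}\big\{|\emptyset\rangle,\ |(2)\rangle-|(1,1)\rangle\big\}\qquad(q=1).\ } \tag{7}$$

Taking orthogonal complements in each degree, we see that the vectors $E_{\alpha_k}\cdots E_{\alpha_1}|\emptyset\rangle$ span $V\cap\mathcal H_+$. Consider the table that counts border strip tableaux of shape $\lambda$ and type $\alpha$, over all partitions $\lambda$ and compositions $\alpha$ of $d$. Its rank is therefore the number of partitions of $d$ up to transposition.

## 3 Vertex operators and the Lie algebra of hopping operators

Throughout this section, $q\neq-1$ and $r\geq2$ are fixed, and $\mathfrak g$ is the complex Lie algebra of operators on $V$ generated by $E_{\pm1}$ and $E_{\pm r}$. In terms of fermions, $E_r$ contains an $r$-body collision that conserves momentum. We first use commutators with $E_{\pm1}$ to select the collision with the largest energy transfer. This produces further fermionic hops $J_n$, with which we can select a generic collision. Combining collisions then gives the result.

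### 3.1 Symbols of finite matrices

An operator has degree $j$ if it maps each $V_d$ to $V_{d+j}$, so that $\mathfrak g=\bigoplus_j\mathfrak g_j$. Let $\bar{\mathfrak g}_j$ consist of the operators of degree $j$ that agree on each $V_{\le d}$ with some element of $\mathfrak g_j$. Then $\bar{\mathfrak g}=\bigoplus_j\bar{\mathfrak g}_j$ is a Lie algebra, closed under adjoints.

Call a matrix $T$ finite if it has finitely many non-zero entries, and put

$$M=\{T\text{ finite}:\ \mathrm{tr}(TX)=0\text{ for all }X\in\mathfrak g\}.$$

This space is graded. By finite-dimensional linear algebra, a homogeneous operator $X$ lies in $\bar{\mathfrak g}$ if and only if $\mathrm{tr}(TX)=0$ for all $T\in M$. The identity $\mathrm{tr}([T,X]Y)=\mathrm{tr}(T[X,Y])$ gives $[M,\bar{\mathfrak g}]\subset M$.

For commuting variables $p_n$, $n\in\mathbb Z\setminus\{0\}$, define the vertex operator and the symbol of $T$ by

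$$\Gamma(p)=\exp\Big(\sum_{n>0}\frac{p_nJ_n}{n}\Big)\exp\Big(\sum_{n<0}\frac{p_nJ_n}{n}\Big),\qquad P_T(p)=\mathrm{tr}\big(T\,\Gamma(p)\big). \tag{8}$$

The symbol is a polynomial and determines $T$, see appendix A. Since $[J_{-n},\Gamma(p)]=p_n\Gamma(p)$, we have

$$P_{[T,J_{-n}]}=p_nP_T. \tag{9}$$

By a *divisor* we mean a finite sum $m=\sum_\alpha m(\alpha)\delta_\alpha$ over points $\alpha\in\mathbb C^*$, with integer coefficients that sum to zero. Its *mass* is $\sum_\alpha|m(\alpha)|$. We evaluate $\Gamma$ and $P_T$ at $m$ by substituting $p_n(m)=\sum_\alpha m(\alpha)\alpha^n$. Put

$$u\cdot m=\sum_\alpha m(\alpha)\delta_{u\alpha},\qquad m^\omega=-\sum_\alpha m(\alpha)\delta_{-\alpha}.$$

Then $p_n(m^\omega)=(-1)^{n-1}p_n(m)$ and $\Gamma(m^\omega)=\omega\Gamma(m)\omega$. We define

$$S_T(m)=P_T(m)+P_T(m^\omega)=P_{T+\omega T\omega}(m),$$

and call $m$ *accessible* if $S_T(m)=0$ for all $T\in M$. Equivalently, every homogeneous component of $\Gamma(m)+\Gamma(m^\omega)$ lies in $\bar{\mathfrak g}$.

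A point $(z,w)\in(\mathbb C^*)^{2k}$ has the divisor $\sum_{i=1}^k(\delta_{z_i}-\delta_{w_i})$. The momentum-conserving points form the set

$$\Sigma_k=\{(z,w):\ z_1\cdots z_k=w_1\cdots w_k\}.$$

We write $\Theta_k$ for its intersection with the unit torus $\mathbb T^{2k}$. Appending equal coordinates $z_i=w_i$ shows that every divisor from $\Sigma_k$ or $\Theta_k$ also arises for any larger $k$.

### 3.2 Isolating a single collision

We prove the following criterion.

*Let $\mathcal N$ be a set of odd positive integers such that $J_{\pm n}\in\bar{\mathfrak g}$ for all $n\in\mathcal N$. Let $m_0$ be the divisor of a point of $\Theta_r$, and assume it has mass $2r$. Suppose that, among the divisors $m$ of points of $\Theta_r$, only $m_0$ and $m_0^\omega$ satisfy $p_n(m)=p_n(m_0)$ for all $n\in\mathcal N$. Then $m_0$ is accessible.*

By Hilbert's basis theorem we may take $\mathcal N$ finite. In terms of fermions with occupation numbers $\hat n_x$, we have

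$$E_r=\sum_xh_x,\qquad h_x=c^\dagger_{x+r}c_x\prod_{i=1}^{r-1}\big(1-(1+q)\hat n_{x+i}\big).$$

Expand the product and apply (A.1). For every finite matrix $T$ this gives

$$\mathrm{tr}(Th_x)=\sum_{k=1}^r\int_{\mathbb T^{2k}}C_k\,K_k\,\sigma^x\,P_T,\qquad\sigma=\frac{w_1\cdots w_k}{z_1\cdots z_k}. \tag{10}$$

Here $C_k$ is the Cauchy distribution (A.2), and the $K_k$ are Laurent polynomials independent of $x$ and $T$. The top one is

$$K_r=(-1-q)^{r-1}z_1^{-r}\prod_{i=2}^r(w_i/z_i)^{i-1}. \tag{11}$$

Let $Q\geq0$ be a smooth function of $(p_n)_{n\in\mathcal N}\in\mathbb C^{\mathcal N}$ that is positive at the value for $m_0$ and is supported in a small ball around that value. We regard $Q$ as a function on each $\mathbb T^{2k}$. By the hypothesis and compactness, a small enough ball has the following two properties.

1. For $k<r$, the support of $Q$ does not meet $\Theta_k$. Indeed, divisors from $\Theta_k$ have mass less than $2r$.
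2. In $\Theta_r$, the support of $Q$ lies as close as we like to the finitely many points with divisor $m_0$ or $m_0^\omega$. At those points $z_i\neq w_j$ for all $i,j$, so $C_r$ is smooth there.

Truncate the Chebyshev expansion of $Q$ on a cube containing all the relevant values of $(p_n)_{n\in\mathcal N}$. This gives polynomials $Q_N$ in $p_n,\bar p_n$, of degree $O(N)$, such that $Q-Q_N$ and each of its derivatives decay faster than any power of $N$. On the torus we may replace $\bar p_n$ by $p_{-n}$.

Let $T\in M$. By (9) there is $T_N\in M$ with symbol $Q_NP_T$. It involves only diagrams of size $O(N)$, so $\mathrm{tr}(T_Nh_x)=0$ for $|x|>BN$, with $B$ independent of $N$. Choose a smooth compactly supported $\chi$ equal to $1$ on $[-B,B]$, and put $\Lambda_N=\sum_x\chi(x/N)\sigma^x$. Summing (10) gives

$$0=\mathrm{tr}(T_NE_r)=\sum_{k=1}^r\int_{\mathbb T^{2k}}C_k\,K_k\,\Lambda_N\,Q_N\,P_T. \tag{12}$$

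We let $N\to\infty$. Each derivative of $\Lambda_N$ grows at most polynomially, so we may replace $Q_N$ by $Q$. By Poisson summation, $\Lambda_N$ tends to zero with all derivatives on compact sets disjoint from $\Theta_k$. As a distribution, it tends to the Haar measure of $\Theta_k$. By property 1, the terms with $k<r$ disappear. By property 2 and a smooth cutoff, the singularities of $C_r$ do not contribute. Hence

$$\int_{\Theta_r}C_r\,K_r\,Q\,P_T=0.$$

The factor $QP_T$ is symmetric in $z$ and in $w$, while $C_r$ is antisymmetric in each. We may therefore antisymmetrize (11). Since $q\neq-1$, the result is a non-zero multiple of $\overline{\Delta(z)}\Delta(w)/\prod_iz_i$, where $\Delta$ is the Vandermonde determinant. Using (A.2) and $\Delta(w)=\pm\overline{\Delta(w)}\prod_iw_i^{r-1}$, we obtain

$$\int_{\Theta_r}|\Delta(z)\Delta(w)|^2\,Q\;\eta\,P_T=0,\qquad\eta=\frac{\prod_iw_i^{r-1}}{\prod_{i,j}(z_i-w_j)}. \tag{13}$$

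The map $(z,w)\mapsto(-w,-z)$ sends $m$ to $m^\omega$. It preserves $\Theta_r$, the function $\eta$ on it, and the non-zero positive measure $|\Delta(z)\Delta(w)|^2Q$. The last of these holds because $\mathcal N$ consists of odd numbers. We may thus replace $P_T$ by $S_T$ in (13). Normalizing the measure and shrinking the support of $Q$ gives $\eta(m_0)S_T(m_0)=0$. Since $\eta(m_0)\neq0$, the criterion follows.

### 3.3 Combining two collisions

For divisors $m$ and $m'$, let

$$R_{m,m'}(u)=\prod_{\alpha,\beta}(u\alpha-\beta)^{m(\alpha)m'(\beta)}. \tag{14}$$

The order of this rational function at $u_0\in\mathbb C^*$ is $\sum_\alpha m(\alpha)m'(u_0\alpha)$. Moreover, $R_{m^\omega,m'^\omega}=R_{m,m'}$.

Suppose $m$ and $m'$ are accessible, and let $T\in M$. Multiply $\Gamma(u\cdot m)+\Gamma(u\cdot m^\omega)$ and $\Gamma(m')+\Gamma(m'^\omega)$ in both orders, and take the trace against $T$. By (A.3), the results are the expansions at $u=\infty$ and at $u=0$ of

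$$f(u)=R_{m,m'}(u)\,S_T(u\cdot m+m')+R_{m^\omega,m'}(u)\,S_T(u\cdot m^\omega+m'). \tag{15}$$

Each coefficient of their difference is a finite sum of traces of $T$ against commutators of elements of $\bar{\mathfrak g}$, and so it vanishes. The two expansions are equal, which makes them a Laurent polynomial. Thus *the function (15) has no poles in $\mathbb C^*$*.

### 3.4 Obtaining fermionic hops of odd length

We apply section 3.2 with $\mathcal N=\{1\}$, at the maximum of $\mathrm{Re}\,p_1$ on $\Theta_r$. Writing $z_i=e^{i\theta_i}$ and $w_i=-e^{-i\theta_{r+i}}$, we must maximize $\sum_{j=1}^{2r}\cos\theta_j$ subject to $\sum_j\theta_j\equiv r\pi\pmod{2\pi}$.

For even $r$, the maximum is attained only when all $\theta_j=0$. For odd $r\geq3$, the maximum is at least $2r\cos(\pi/2r)>2r-1$. At a maximizer we may therefore take all $|\theta_j|<\pi/2$. There the cosine is strictly concave, and $|\sum_j\theta_j|\geq\pi$. So the angles either all equal $\pi/2r$ or all equal $-\pi/2r$. In both cases the maximizing divisors are $m_0$ and $m_0^\omega$, where

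$$m_0=r\,(\delta_\zeta-\delta_{-\bar\zeta}),\qquad\zeta=\begin{cases}1,& r\text{ even},\\ e^{i\pi/2r},& r\text{ odd}.\end{cases}$$

Hence $m_0$ is accessible.

Take $m=m'=m_0$ in (15). The function $R_{m_0^\omega,m_0}$ has a pole of order $2r^2$ at $u=-1$. The first term of (15) is regular there if $r$ is odd, and equals the second term if $r$ is even. Setting $u=-v$, we find that $S_T(m_0-v\cdot m_0)$ vanishes at $v=1$ to order at least $2r^2$. We have $p_n(m_0-v\cdot m_0)=(1-v^n)p_n(m_0)$, so the vanishing of the first derivative reads

$$\sum_{n\text{ odd}}p_n(m_0)\,\mathrm{tr}(TJ_n)=0.$$

Since $M$ is graded, each term vanishes separately. For odd $n$ we have $p_n(m_0)=r(\zeta^n+\zeta^{-n})$, which is zero only if $r$ divides $n$. Therefore

$$J_{\pm n}\in\bar{\mathfrak g}\quad\text{for all odd }n\text{ not divisible by }r. \tag{16}$$

### 3.5 Obtaining all collisions

We apply section 3.2 again, with $\mathcal N$ the set of positive $n$ in (16). For $(z,w)\in\Theta_r$, put $\xi=(z_1,\dots,z_r,-w_1,\dots,-w_r)$. Call the point generic if $\prod_j\xi_j^{k_j}$ is a root of unity only when $(k_j)\in\mathbb Z^{2r}$ is a multiple of $(1,\dots,1,-1,\dots,-1)$. Almost every point of $\Theta_r$ is generic. The divisor $m_0$ of a generic point has mass $2r$, and

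$$m_0+m_0^\omega=\sum_{j=1}^{2r}(\delta_{\xi_j}-\delta_{-\xi_j}).$$

Let $(z',w')\in\Theta_r$ have a divisor $m$ with the same $p_n$ for $n\in\mathcal N$, and put $\nu=m+m^\omega-m_0-m_0^\omega$. Then $p_n(\nu)=0$ unless $n$ is odd and divisible by $r$. For even $r$ this gives $\nu=0$.

For odd $r$, it shows that rotation by $e^{i\pi/r}$ sends $\nu$ to $-\nu$. The $2r$ points $\xi_j$ lie in distinct orbits of this rotation. With $c_j=\nu(\xi_j)\in\mathbb Z$, the mass of $m+m^\omega$ on the orbit of $\xi_j$ is

$$2|1+c_j|+(2r-2)|c_j|.$$

This equals $2$ if $c_j=0$, and is larger otherwise because $r\geq3$. The total mass of $m+m^\omega$ is at most $4r$. Hence all $c_j$ vanish and there is no mass on other orbits, so again $\nu=0$.

It follows that $(z',-w')$ is a permutation of $\xi$. The condition $\prod_iz_i'=\prod_iw_i'$ then takes the form $\prod_j\xi_j^{\pm1}=\pm1$, and genericity leaves only $m=m_0$ and $m=m_0^\omega$. Generic points thus have accessible divisors. Since $S_T$ is a Laurent polynomial, it vanishes on all of $\Sigma_r$ for every $T\in M$. In particular it vanishes on $\Sigma_2$.

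Next suppose that all divisors from $\Sigma_k$ are accessible, where $k\geq2$. For $(z,w)\in\Sigma_{k+1}$, set $\gamma=z_1z_2/w_1$ and

$$m=\delta_{z_1}+\delta_{z_2}-\delta_{w_1}-\delta_\gamma,\qquad m'=\delta_\gamma+\sum_{i\geq3}\delta_{z_i}-\sum_{i\geq2}\delta_{w_i}.$$

These come from $\Sigma_2$ and $\Sigma_k$, and $m+m'$ is the divisor of $(z,w)$. On a dense subset of $\Sigma_{k+1}$, the numbers $z_i,w_i,\gamma$ are distinct even up to sign. There $R_{m,m'}$ has a simple pole at $u=1$, while $R_{m^\omega,m'}$ is regular. Section 3.3 gives $S_T(m+m')=0$. By continuity and induction, $S_T$ vanishes on every $\Sigma_k$.

Suppose $S_T$ depends only on the $p_n$ with $|n|\le N$. Take $k=2N+1$ and a point of $\Sigma_k$ with distinct $z_i$. For fixed $w$, the functions $\log\prod_iz_i$ and $p_{\pm1},\dots,p_{\pm N}$ are local coordinates, since their Jacobian is a non-zero multiple of a Vandermonde determinant. The $p_n$ therefore range over an open set on $\Sigma_k$, and $S_T$ is the zero polynomial. This means that $T+\omega T\omega=0$ for all $T\in M$. Consequently $\mathrm{tr}(TX)=0$ whenever $X$ commutes with $\omega$, and every such homogeneous $X$ lies in $\bar{\mathfrak g}$.

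Finally, let $q\neq\pm1$. The projections $\Pi_\pm$ onto $\mathcal H_\pm$ lie in $\bar{\mathfrak g}$, and hence so does

$$O=\Pi_-E_r\Pi_+=\tfrac12[\Pi_-,E_r]+\tfrac12[\Pi_-,[\Pi_-,E_r]].$$

The vector $o=O|\emptyset\rangle$ is non-zero. Otherwise $q^l=q^{r-1-l}$ for $l=0,1$, which forces $q^2=1$. For homogeneous $f\in\mathcal H_-$ and $g\in\mathcal H_+$, we find

$$\big[\,[\,|f\rangle\langle o|,\,O\,],\ |\emptyset\rangle\langle g|\,\big]=\|o\|^2\,|f\rangle\langle g|\in\bar{\mathfrak g}.$$

Taking adjoints, we see that $\bar{\mathfrak g}$ contains all finite matrices, so $M=0$. We have proved that, for every $r\geq2$ and $j\in\mathbb Z$,

$$\boxed{\ \bar{\mathfrak g}_j=\begin{cases}\text{all operators of degree }j\text{ that commute with }\omega,& q=1,\\ \text{all operators of degree }j,& q\neq\pm1.\end{cases}\ } \tag{17}$$

## 4 Applying the Lie algebra to long-range random walks

We now assume the hypotheses of the theorem, with $q\neq-1$. Multiplication of unitaries is strongly continuous, so $\mathcal G$ is a closed semigroup.

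### 4.1 Separating the hopping distances

The operator $H_\theta=e^{i\theta L}He^{-i\theta L}$ has hopping parameters $e^{il\theta}a_l$, and $e^{-itH_\theta}\in\mathcal G$ for $t\geq0$. Fix $n\in\{1,r\}$ and a phase $\phi$. With $\theta_j=2\pi j/K$, put

$$H^{(K)}=\frac1K\sum_{j=1}^K\big(1+\cos(n\theta_j-\phi)\big)H_{\theta_j}.$$

This is again of the form (2), and the weights are non-negative. The product formula of appendix B gives $e^{-itH^{(K)}}\in\mathcal G$ for $t\geq0$.

Only distances $l\equiv0,\pm n\pmod K$ survive the average. Hence, on $V$,

$$H^{(K)}\longrightarrow-\tfrac12\big(e^{i\phi}a_nE_n+e^{-i\phi}\bar a_nE_{-n}\big)\qquad(K\to\infty).$$

The unitary groups converge as well, by appendix B. Varying $t$ and $\phi$, we obtain

$$\exp(cE_n-\bar cE_{-n})\in\mathcal G\qquad\text{for all }c\in\mathbb C,\ n\in\{1,r\}. \tag{18}$$

### 4.2 From commutators to unitaries

Any iterated commutator of $E_{\pm1}$ and $E_{\pm r}$ is the sum of the translates of an operator on a finite window of sites. That operator is a linear combination of products of hops inside the window. It and its adjoint therefore annihilate the full and the empty window. A diagram of size $d$ has at most $2\sqrt{2d}+1$ pairs of neighbouring sites with different occupation. Bounding row and column sums, we see that every $X\in\mathfrak g$ has norm $O(\sqrt{d+1})$ on $V_{\le d}$.

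For a unit vector $f\in V$ and operators $X_i$ from a fixed finite subset of $\mathfrak g$, it follows that

$$\|X_1\cdots X_jf\|\le C^j\sqrt{j!}. \tag{19}$$

By Nelson's theorem, every anti-hermitian $X\in\mathfrak g$ generates a unitary group and has $V$ as a core. By (19), finite products of these groups can be expanded on $V$ in convergent power series.

Let $\mathfrak k$ be the set of anti-hermitian $X\in\mathfrak g$ such that $e^{sX}\in\mathcal G$ for all real $s$. Apply the product formula to

$$e^{sX}e^{sY}\qquad\text{and}\qquad e^{\sqrt sX}e^{\sqrt sY}e^{-\sqrt sX}e^{-\sqrt sY}.$$

Their derivatives on $V$ at $s=0$ are $X+Y$ and $[X,Y]$, so $\mathfrak k$ is a real Lie algebra. By (18), $\mathfrak k+i\mathfrak k=\mathfrak g$. Thus $\mathfrak k$ contains every anti-hermitian element of $\mathfrak g$.

Let $Y$ be an anti-hermitian matrix on $V_{\le d}$, extended by zero, which commutes with $\omega$ if $q=1$. By (17) there is $X\in\bigoplus_{|j|\le d}\mathfrak g_j$ that agrees with $Y$ on $V_{\le2d}$. Then $\frac12(X-X^\dagger)\in\mathfrak k$ agrees with $Y$ on $V_{\le d}$, and its exponential agrees with $e^Y$ there. So every unitary of $V_{\le d}$, commuting with $\omega$ if $q=1$, is the restriction of an element of $\mathcal G$.

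Any finite orthonormal family in $\mathcal H$, or in $\mathcal H_\pm$, can be approximated by one in the corresponding part of some $V_{\le d}$. Hence $\mathcal G$ contains the right-hand side of (3). For $q=1$, the opposite inclusion holds because $H$ and $L$ commute with $\omega$. We arrive at

$$\boxed{\ \mathcal G=U(\mathcal H_+)\times U(\mathcal H_-)\ \text{ for }q=1,\qquad\mathcal G=U(\mathcal H)\ \text{ for }q\neq\pm1.\ } \tag{20}$$

### 4.3 Identities between correlation functions

Let $q=1$, and suppose a polynomial in the $F_{\lambda;\mu}$ with $|\lambda|,|\mu|\le d$ vanishes for all kicked walks. By continuity it vanishes on $\mathcal G$. Both spaces $\mathcal H_\pm$ are infinite-dimensional, so every contraction of $V_{\le d}$ that commutes with $\omega$ is the compression of an element of $\mathcal G$. These contractions have non-empty interior in the linear space defined by

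$$F_{\lambda;\mu}=F_{\lambda^t;\mu^t}. \tag{21}$$

The polynomial therefore vanishes on that whole space, and so lies in the ideal generated by the relations (21). This completes the proof of the theorem.

As an example, take only nearest and next-nearest-neighbour hopping, the latter arbitrarily weak. Kicks of a linear potential then steer the domain wall $|\emptyset\rangle$ arbitrarily close to any unit vector of $\mathcal H_+$. This includes any self-transpose configuration, and the superposition $(|\lambda\rangle+|\lambda^t\rangle)/\sqrt2$ for any other diagram.

## 5 Conclusions

For fermions, the hopping operators form a Heisenberg algebra, which is the source of the Schur polynomial formulas for LRRW correlation functions. For hard-core bosons, the hops in one direction satisfy no relations at all. If the hopping parameters obey (2) and are non-zero at distance one and at some larger distance, the kicked walks are constrained, up to arbitrarily good approximation, only by the particle-hole duality (21). An anyonic phase removes this constraint as well.

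The proof gives no bound on the time or the number of kicks required. It also concerns identities that hold for all kicked walks, and does not exclude further identities for the evolution without kicks.

The assumption $a_1\neq0$ supplies the fermionic operators $J_{\pm1}$ with which section 3.4 starts. Some assumption of this kind is needed: if all hopping distances share a divisor $g>1$, the $g$-core of the diagram is conserved. Whether (3) holds for two arbitrary coprime distances, such as $2$ and $3$, remains open.

## Appendix A: Fermions and vertex operators

The following facts belong to the boson–fermion correspondence, see [15]. In terms of fermions, $J_n=\sum_xc^\dagger_{x+n}c_x$. Under $|\lambda\rangle\mapsto s_\lambda$, the operator $J_n$ with $n>0$ is multiplication by the $n$th power sum, and

$$[J_l,J_n]=n\,\delta_{l+n,0},\qquad\omega J_n\omega=(-1)^{n-1}J_n.$$

Up to non-zero factors, the coefficients of $\Gamma(p)$ are the normally ordered monomials in the $J_n$. These span the differential operators with polynomial coefficients in the power sums. Any linear map $V_{\le d}\to V$ is the restriction of such an operator, so $P_T=0$ implies $T=0$.

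With $m$ the divisor of $(z,w)$, the generating series of $k$-body operators is

$$\sum_{x,y\in\mathbb Z^k}z^yw^{-x}\,c^\dagger_{y_1}\cdots c^\dagger_{y_k}c_{x_k}\cdots c_{x_1}=C_k(z,w)\,\Gamma(m). \tag{A.1}$$

Here $C_k$ is the expectation value of the left-hand side in $|\emptyset\rangle$. It is the expansion in $|w_j|<|z_i|$ of

$$\det\Big(\frac{w_j}{z_i-w_j}\Big)_{i,j=1}^k=\pm\frac{\Delta(z)\Delta(w)\prod_jw_j}{\prod_{i,j}(z_i-w_j)}. \tag{A.2}$$

Its coefficients are $0$ or $\pm1$, so it defines a distribution on $\mathbb T^{2k}$. This distribution is the limit of (A.2) at $(z,\varepsilon w)$ as $\varepsilon\uparrow1$. It therefore equals the smooth function (A.2) wherever $z_i\neq w_j$ for all $i,j$.

Normal ordering gives, for each matrix element,

$$\Gamma(u\cdot m)\,\Gamma(m')=R_{m,m'}(u)\,\Gamma(u\cdot m+m'), \tag{A.3}$$

with (14) expanded at $u=\infty$. The product in the opposite order is the same expression expanded at $u=0$.

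## Appendix B: Self-adjointness and product formulas

We use three standard results.

1. *Nelson's theorem* [16, Theorem X.39]. A symmetric operator with a total set of analytic vectors is essentially self-adjoint.
2. *Convergence on a core* [16, Theorems VIII.21 and VIII.25]. If self-adjoint operators $A_K$ converge to a self-adjoint $A$ on a common core, then $e^{itA_K}\to e^{itA}$ strongly.
3. *Chernoff's product formula* [17, Theorem III.5.2]. Let $\Phi(s)$, $s\geq0$, be a strongly continuous family of unitaries with $\Phi(0)=1$. If $\Phi'(0)f=Xf$ for all $f$ in a core of the skew-adjoint operator $X$, then $\Phi(s/n)^n\to e^{sX}$ strongly.

It remains to check that every hamiltonian (2) is essentially self-adjoint on $V$. Let $\mathcal H^{(k)}$ be the closed span of the configurations with $k$ particles on the sites $x\geq0$, and hence $k$ holes on the sites $x<0$. The hops that preserve $k$ have norm at most $4k\sum_n|a_n|$ on $\mathcal H^{(k)}$, by bounding row and column sums.

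A configuration in $\mathcal H^{(k+1)}$ has at most $(k+1)^2$ predecessors in $\mathcal H^{(k)}$, and at most $n$ hops of length $n$ cross the origin. By the Cauchy–Schwarz inequality, the hops from $\mathcal H^{(k)}$ to $\mathcal H^{(k+1)}$ have norm at most $(k+1)(\sum_nn|a_n|^2)^{1/2}$. The same bound holds for their adjoint.

Thus $\|H^jf\|\le C^jj!\,\|f\|$ for $f\in\mathcal H^{(k)}$, with $C$ depending on $k$, and Nelson's theorem applies on the algebraic sum of the $\mathcal H^{(k)}$. Since $H$ is bounded on each $\mathcal H^{(k)}$, the subspace $V$ is a core.
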